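# Private Learning Without Knowing the Participation Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what DP-FTRL loses by fixing its noise before knowing how often, and how close together, a record will be used. Over $n$ steps, a binary tree whose noise variance is inversely proportional to depth has mean squared error within a factor $O(\log\log n)$ of the best tuned mechanism, simultaneously for all shift-invariant participation constraints. This order is optimal, and for minimum-separation constraints the best possible factor is $(\frac12+o(1))\ln\ln n$. We also determine how good trees are when the constraints are known. They are optimal up to a constant under rate limits, and up to a tight $\Theta(\log\log n)$ factor under arbitrary data orders.

## 1 Introduction

DP-FTRL, introduced by Kairouz et al. [1], trains a model from noisy prefix sums of clipped gradients. Its differential privacy (DP) guarantee needs no random data order, which suits federated learning. The guarantee does depend on each record's *participation pattern*, the set of steps at which it is used. Kairouz et al. generate noise with a fixed binary tree and account for the pattern separately. Later matrix mechanisms take the participation constraints as input and tune the noise covariance to them [6, 7, 9].

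**The difficulty with tuning:** McMahan, Xu and Zhang [8] report that deployed systems space out participations with a timer. The separation in steps is then known only after training, and a banded mechanism degrades quickly if it was overestimated. They propose mechanisms that are empirically more robust. We know of no analysis of what such robustness must cost, so we ask: *How close can a single noise distribution come to the optimal error for all participation constraints at once?*

**A tree with uneven noise:** The answer is a factor $\Theta(\log\log n)$. It is attained by one change to the tree of [1]: divide the noise variance at each node by its depth.

Section 2 gives background, and Appendix A discusses other related work.

### 1.1 Problem Formulation

There are $n=2^h$ steps, with $h\ge1$ known. Let $H=h+1$, write $\lg$ for $\log_2$, and let $A$ be the $n\times n$ lower-triangular all-ones matrix. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

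**Participation:** A *pattern* is a set $P\subseteq[n]$. A *family* $\mathcal P$ is a set of patterns, not all empty. It is *shift-invariant* if $(P+s)\cap[n]\in\mathcal P$ for all $P\in\mathcal P$ and $s\in\mathbb Z$. The main example, from [1], is the *minimum-separation family* $\mathcal P_{E,b}$: at most $E$ steps, any two at least $b$ apart. Here $b\le n$ and $E\le\lceil n/b\rceil$.

**Error:** A *Gaussian mechanism* adds $\mathcal N(0,\Sigma)$ noise, with $\Sigma\succ0$, to the prefix sums of each gradient coordinate. Call $x\in[-1,1]^n$ *admissible* if it is supported in a pattern of $\mathcal P$. Define

$$X=A^\top\Sigma^{-1}A,\qquad \Delta=\max_{x\text{ admissible}}x^\top Xx,\qquad V=\frac{\operatorname{tr}\Sigma}{n}.$$

Thus $\Delta$ is the squared sensitivity and $V$ is the mean variance.

**Definition 1.1 (Error).** The error of the mechanism is $\operatorname{err}(\Sigma,\mathcal P)=V\Delta$, and $\operatorname{OPT}(\mathcal P)=\inf_\Sigma\operatorname{err}(\Sigma,\mathcal P)$.

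The error does not change when $\Sigma$ is rescaled. It is the square of the usual objective for matrix mechanisms. Proposition C.3 extends our lower bounds to non-Gaussian mechanisms.

### 1.2 Our Contributions

For families whose patterns have at most $E$ elements, put

$$\Gamma=1+\lg\min\{E,H\}\le 1+\lg\lg(2n).$$

*Table 1: Worst-case ratio of the error to $\operatorname{OPT}$.*

| Families | Mechanism | Ratio |
|---|---|---|
| Minimum separation | Uniform tree [1] | $\Omega(\log n)$ [Section 3.2] |
| Minimum separation | Best untuned mechanism | $(\frac12+o(1))\ln\ln n$ [Theorem 4.3] |
| Shift-invariant | Best mechanism given only $E$ | $\Theta(\Gamma)$ [Theorems 4.1, 4.2] |
| Rate limits | Best tuned tree | $\Theta(1)$ [Theorem 5.1] |
| Arbitrary | Best tuned tree | $\Theta(\Gamma)$ [Theorems 5.3, 5.4] |

**Unknown participation:** We give a mechanism, the harmonic tree, that is within $O(\Gamma)$ of optimal on every shift-invariant family. We prove a matching lower bound and find the leading constant for minimum separation.

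**Rate limits:** We determine $\operatorname{OPT}$ up to a constant when the number of participations is limited in windows of each length. The closest earlier results are for $\mathcal P_{E,b}$ with $E=\lceil n/b\rceil$ [9] or with $\log(Eb)=o(\log n)$ [10].

**Arbitrary data orders:** For every family, some choice of node variances brings the binary tree within $O(\Gamma)$ of every matrix mechanism. There is a data order on which every tree, of any shape, loses this factor.

## 2 Background

**Gaussian noise:** As in [1], neighboring data sets differ by zeroing out one record, and gradients are clipped to norm $L$. Noise with covariance $L^2\sigma^2\Sigma$ gives $(\alpha,\alpha\Delta/2\sigma^2)$-Rényi DP (RDP) [23], also for adaptively chosen gradients [5, 6]. So at $(\alpha,\alpha\rho)$-RDP, the mean squared error per coordinate is $L^2\operatorname{err}/(2\rho)$.

For gradients in $\mathbb R^p$, the entries of an admissible $x$ become vectors of norm at most one. Our upper bounds hold unchanged in that case, and our lower bounds need only scalars.

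Suppose a mechanism measures $C$ times its input with noise covariance $K\succ0$, and outputs a linear unbiased estimate of the prefix sums. By the Gauss–Markov theorem,

$$X\preceq C^\top K^{-1}C,\tag{1}$$

with equality for the minimum-variance estimate.

**Tree aggregation:** The nodes of the binary tree [2, 3] are the dyadic intervals of $[n]$. The root has level 1, and level $d\in[H]$ consists of the intervals of length $\ell_d=2^{H-d}$. Every prefix is a disjoint union of nodes, at most one per level.

An *interval mechanism* measures the sum over each of several intervals $I$, with independent Gaussian noise of variance $1/w_I$. It then outputs a linear unbiased estimate. As in [1], privacy is charged for all the measurements, so for these mechanisms we take

$$\Delta=\max_{P\in\mathcal P}\sum_I w_I|P\cap I|^2.\tag{2}$$

A *weighted tree* uses only dyadic intervals. Restarts and Honaker's estimator [4] fit this definition. We write

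$$\zeta_d(P)=\sum_{z\text{ at level }d}|P\cap z|^2,$$

and note that $\zeta_{d+1}\le\zeta_d\le2\zeta_{d+1}$.

## 3 DP-FTRL with a Harmonic Tree

### 3.1 Algorithm Description

Two observations suggest the weights. i) A burst of $E$ participations inside one level-$d$ node resembles a single participation of size $E$ in a stream of $2^{d-1}$ steps. Even a tuned mechanism should pay about $E^2d^2$ for it. ii) The top $d$ levels of a tree charge the burst $E^2(w_1+\dots+w_d)$. Matching these costs for every $d$ gives $w_d=d$.

> **Algorithm 1: DP-FTRL with a harmonic tree**
>
> **Input:** Stream of batches, constraint set $\mathcal C$, noise scale $\sigma$, regularization $\lambda$, clipping norm $L$, and an optional participation bound $E$ (default $\infty$).
>
> 1. Set $d_0=\max\{1,H/\sqrt E\}$, $w_d=\max\{d,d_0\}$, and $\theta_1=\arg\min_{\theta\in\mathcal C}\|\theta\|_2$.
> 2. Initialize each level-$d$ node with independent $\mathcal N(0,(L^2\sigma^2/w_d)\mathbb I_p)$ noise.
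> 3. For $t=1,\dots,n$:
>    - Add the sum of the clipped gradients at $\theta_t$ to every node containing $t$.
>    - Let $s_t$ be the sum of the nodes in the dyadic decomposition of $[t]$.
>    - Output $\theta_{t+1}=\arg\min_{\theta\in\mathcal C}\langle s_t,\theta\rangle+\frac\lambda2\|\theta\|_2^2$.

**Privacy analysis:** A record's privacy cost is controlled by the gaps between its participations, through

$$\Psi(P)=\sum_{s,t\in P}\lg^2\frac{2n}{|s-t|+1}.$$

**Theorem 3.1 (Privacy and variance).** *If $|P|\le E$, then $\sum_dw_d\zeta_d(P)\le\frac32\Psi(P)$. Hence Algorithm 1 is $(\alpha,3\alpha\Psi(P)/4\sigma^2)$-RDP for a record with pattern $P$. The noise in each coordinate of each $s_t$ has variance at most $L^2\sigma^2(1+\ln\min\{H,\sqrt E\})$.*

The proof is in Appendix B.

**Memory footprint:** Only the node variances differ from [1], so $O(\log n)$ stored vectors still suffice.

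### 3.2 Comparison with the Uniform Tree

With unit weights, a single participation has $\Delta=H$. Since $\operatorname{OPT}(\mathcal P_{1,1})\asymp H^2$ [11], every unbiased estimator from this tree has $V\gtrsim H$. On $\mathcal P_{n,1}$, the root alone gives $\Delta\ge n^2$, whereas independent noise at the leaves has error at most $n^2$. The uniform tree therefore loses a factor $\Omega(\log n)$.

## 4 Guarantees for Unknown Participation

The first theorem shows that no mechanism avoids paying $\Psi$. Proofs for this section are in Appendix C.

**Theorem 4.1 (One tree for all families).** *For every shift-invariant family,*

$$\operatorname{OPT}(\mathcal P)\gtrsim\max_{P\in\mathcal P}\Psi(P).$$

*Consequently, if its patterns have at most $E$ elements, Algorithm 1 has error $O(\Gamma)\operatorname{OPT}(\mathcal P)$. With $E=\infty$, the algorithm uses no information about $\mathcal P$ and the factor is $O(\log\log n)$.*

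The loss cannot be avoided. Bursts inside nodes at levels $1,2,4,8,\dots$ must be masked by noise in disjoint frequency bands. An untuned mechanism has to divide its variance among these bands.

**Theorem 4.2 (Lower bound).** *For every $\Sigma$ and every $E\ge1$, there are $E'\le E$ and $b$ such that*

$$\operatorname{err}(\Sigma,\mathcal P_{E',b})\gtrsim\Gamma\cdot\operatorname{OPT}(\mathcal P_{E',b}).$$

**Theorem 4.3 (Leading constant).** *As $n\to\infty$,*

$$\inf_\Sigma\ \max_{E,b}\ \frac{\operatorname{err}(\Sigma,\mathcal P_{E,b})}{\operatorname{OPT}(\mathcal P_{E,b})}=\Big(\frac12+o(1)\Big)\ln\ln n.$$

The constant is attained by a Fourier analogue of the harmonic tree. Away from the extreme frequencies, its noise power at frequency $k$ is proportional to $1/(k\ln k)$ to leading order.

## 5 Guarantees for Known Participation

We now let the tree depend on the family, and ask how much general matrix mechanisms can gain over it. Proofs are in Appendix D.

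### 5.1 Rate Limits

Let $f:[n]\to\mathbb N$ be nondecreasing, with $f(1)=1$ and $f(2\ell)\le2f(\ell)$ whenever $2\ell\le n$. Let $\mathcal P_f$ contain all $P$ with $|P\cap I|\le f(|I|)$ for every interval $I$. Any system of window limits has this form, since we can take $f(\ell)$ to be the largest count it permits in a window of length $\ell$.

**Theorem 5.1 (Optimal error under rate limits).**

$$\operatorname{OPT}(\mathcal P_f)\asymp f(n)\Big(\sum_{j=0}^h\sqrt{f(2^j)}\Big)^2,$$

*and the tree with weights $w_d=f(\ell_d)^{-1/2}$ attains this order.*

**Corollary 5.2 (Minimum separation).**

$$\operatorname{OPT}(\mathcal P_{E,b})\asymp EH^2+E^2\lg^2\frac{4n}{Eb}.$$

**Choosing the restart period:** Let $n=Eb$, and restart the uniform tree every $r$ epochs, as in [1], with $r$ a power of two. Then $\Delta\le E(\lg(2b)+2r)$ and $V\le E/r+\lg(rb)$. By Corollary 5.2, the choice $r\asymp\sqrt E$ is optimal up to a constant among all Gaussian mechanisms.

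### 5.2 Arbitrary Data Orders

A data order defines a family with one pattern per record. This family need not be shift-invariant.

**Theorem 5.3 (Trees are always nearly optimal).** *For every family whose patterns have at most $E$ elements, some weighted tree has error $O(\Gamma)\operatorname{OPT}(\mathcal P)$.*

**Theorem 5.4 (A hard order for trees).** *For all $n$ and $E$, there is a data order with batch size one, using each record at most $E$ times, on which every interval mechanism has error $\Omega(\Gamma)\operatorname{OPT}(\mathcal P)$.*

The hard order repeats blocks of records at nested scales. The better mechanism correlates the noise of nodes that contain the same records.

## 6 Conclusion

Ignorance of the participation constraints costs a factor $\Theta(\log\log n)$ in mean squared error. So does the restriction to trees under a known data order. These results concern growth rates, and the hidden constants are large. We do not claim that the harmonic tree beats numerically optimized mechanisms at current training lengths.

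Two questions remain: i) What is the leading constant over all shift-invariant families? ii) Can a server that observes who participates, and adapts its noise during training, achieve a constant factor?

## References

[1] P. Kairouz, B. McMahan, S. Song, O. Thakkar, A. Thakurta, Z. Xu. Practical and private (deep) learning without sampling or shuffling. arXiv:2103.00039.

[2] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC 2010.

[3] T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. ACM TISSEC, 2011.

[4] J. Honaker. Efficient use of differentially private binary trees. TPDP 2015.

[5] S. Denisov, B. McMahan, J. Rush, A. Smith, A. Thakurta. Improved differential privacy for SGD via optimal private linear operators on adaptive streams. NeurIPS 2022.

[6] C. Choquette-Choo, B. McMahan, K. Rush, A. Thakurta. Multi-epoch matrix factorization mechanisms for private machine learning. ICML 2023.

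[7] C. Choquette-Choo et al. (Amplified) banded matrix factorization: A unified approach to private training. NeurIPS 2023.

[8] B. McMahan, Z. Xu, Y. Zhang. A hassle-free algorithm for private learning in practice: Don't use tree aggregation, use BLTs. arXiv:2408.08868.

[9] N. Kalinin, R. McKenna, J. Upadhyay, C. Lampert. Back to square roots: An optimal bound on the matrix factorization error for multi-epoch differentially private SGD. arXiv:2505.12128.

[10] Continual counting on unbounded streams with user-level differential privacy. arXiv:2612.25604.

[11] M. Henzinger, J. Upadhyay, S. Upadhyay. Almost tight error bounds on differentially private continual counting. SODA 2023.

[12] C. Harrison, E. Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650.

[13] W. Dong, Q. Luo, K. Yi. Continual observation under user-level differential privacy. IEEE S&P 2023.

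[14] G. Cormode, C. Procopiuc, D. Srivastava, E. Shen, T. Yu. Differentially private spatial decompositions. ICDE 2012.

[15] C. Li, M. Hay, G. Miklau, Y. Wang. A data- and workload-aware algorithm for range queries under differential privacy. VLDB 2014.

[16] J. D. Andersson, M. Henzinger, R. Pagh, T. A. Steiner, J. Upadhyay. Continual counting with gradual privacy expiration. NeurIPS 2024.

[17] B. Jacobsen, K. Fawaz. Private continual counting of unbounded streams. 2025.

[18] N. Fawaz, S. Muthukrishnan, A. Nikolov. Nearly optimal private convolution. ESA 2013.

[19] C. Li, G. Miklau. Optimal error of query sets under the differentially-private matrix mechanism. ICDT 2013.

[20] D. E. Edmunds, W. D. Evans, D. J. Harris. Approximation numbers of certain Volterra integral operators. J. London Math. Soc., 1988.

[21] A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. STOC 2020.

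[22] A. Nikolov, H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. ITCS 2024.

[23] I. Mironov. Rényi differential privacy. CSF 2017.

## A Other Related Work

For a single participation, trees are known to have optimal error up to constants [11, 12]. General participation families were formalized in [6]. Dong, Luo and Yi [13] adapt to unknown contribution counts by tracking users, at a polylogarithmic loss. Our mechanisms see only aggregated gradients. Adaptation to an unknown horizon is studied in [10, 17], and [17] also perturbs the optimal factorization by logarithmic factors.

Several of our tools have precedents. Unequal node variances appear in [14, 15, 16]. Fourier-domain noise shaping appears in [18], and singular-value lower bounds in [19]. Counting the singular values of an integration operator with disjoint intervals goes back to [20]. Proposition C.3 adapts the covariance arguments of [21, 22].

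## B Missing Details from Section 3

*Proof of Theorem 3.1.* Let $\kappa_{st}=\lg\frac{2n}{|s-t|+1}$. A level-$d$ node containing $s$ and $t$ has $\ell_d\ge|s-t|+1$, so $d\le\kappa_{st}$. Hence

$$\sum_dd\,\zeta_d(P)\le\sum_{s,t\in P}\ \sum_{d\le\kappa_{st}}d\le\Psi(P).$$

If $d_0=1$, this proves the sensitivity bound. Otherwise $\sum_d(w_d-d)\le d_0^2/2=H^2/(2E)$. The extra weight then costs at most $|P|^2H^2/(2E)\le|P|H^2/2$. This is at most $\Psi(P)/2$, by the diagonal terms of $\Psi$.

The variance bound follows from

$$\sum_d\frac1{w_d}\le\int_0^H\frac{dy}{\max\{y,d_0\}}=1+\ln\frac H{d_0}.\qquad\square$$

## C Missing Details from Section 4

### C.1 A Frequency Decomposition

For $0\le k<n$, let $\phi_k(t)=e^{2\pi ikt/n}/\sqrt n$, $\hat x_k=\sqrt n\,\phi_k^*x$, and $|k|=\min\{k,n-k\}$. Define

$$v_k=\frac{\phi_k^*\Sigma\phi_k}n,\qquad\gamma_0=\frac{n+1}{2n},\qquad\gamma_k=\frac1{2n\sin(\pi k/n)}\ge\frac1{2\pi|k|}\quad(k\ne0).$$

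Then $\sum_kv_k=V$. Write $v(F)=\sum_{k\in F}v_k$.

For a random vector $x$, let $S_k=\mathbb E|\hat x_k|^2$. Let $\bar\Delta(x)=\mathbb E[y^\top Xy]$, where $y$ is an independent uniform cyclic shift of $x$.

**Lemma C.1.** *We have $\bar\Delta(x)\ge\sum_k\gamma_k^2S_k/v_k$. Hence, for every set $F$ of frequencies,*

$$v(F)\,\bar\Delta(x)\ge\Big(\sum_{k\in F}\gamma_k\sqrt{S_k}\Big)^2.\tag{3}$$

*If $\mathcal P$ is shift-invariant and $x$ is always admissible, then $\bar\Delta(x)\le4\Delta$.*

*Proof.* Averaging over shifts removes the cross terms, so $\bar\Delta(x)=\frac1n\sum_kS_k\,\phi_k^*X\phi_k$.

For $k\neq0$, the vector $A\phi_k$ is $\phi_k/(1-e^{-2\pi ik/n})$ plus a constant vector. Thus $|\phi_k^*A\phi_k|=n\gamma_k$, and this also holds for $k=0$. Cauchy–Schwarz gives

$$(n\gamma_k)^2\le(\phi_k^*\Sigma\phi_k)(\phi_k^*X\phi_k).$$

This proves the first claim, and a second use of Cauchy–Schwarz gives (3). For the last claim, a cyclic shift of an admissible vector is a sum of two admissible vectors. $\square$

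For each power of two $D\le h$, define the band

$$F_D=\{k:2^{\lfloor D/2\rfloor}\le k+1<2^D\}.$$

These bands are disjoint. Since $\gamma_k\ge1/(2\pi(k+1))$, we have $\sum_{k\in F_D}\gamma_k\ge D/20$.

**Lemma C.2.** *If $\mathcal P$ is shift-invariant and $P\in\mathcal P$, then $\Delta\,v(F_D)\gtrsim D^2\zeta_D(P)$.*

*Proof.* Let $D'=\min\{D+3,H\}$. Form $x$ from $1_P$ by giving each level-$D'$ node an independent random sign.

Fix $k\in F_D$. Within a node, the phases $2\pi kt/n$ lie in an arc of length $\pi/2$, because either the node is a leaf or $k\ell_{D'}/n\le1/4$. So node $z$ contributes to $\hat x_k$ a term of modulus at least $|P\cap z|/\sqrt2$. Hence $S_k\ge\zeta_{D'}(P)/2\ge\zeta_D(P)/16$. Now apply (3). $\square$

### C.2 Proof of Theorem 4.1

Fix $\Sigma$ and $P\in\mathcal P$. We have $\kappa_{st}^2\le\sum_{d\le\lceil\kappa_{st}\rceil}2d$. If $d\le\lceil\kappa_{st}\rceil$, then $|s-t|<2\ell_d$, so $s$ and $t$ lie in level-$d$ nodes whose positions differ by at most two. There are at most $5\zeta_d$ such ordered pairs. Therefore

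$$\Psi(P)\le10\sum_{d=1}^Hd\,\zeta_d\le30\sum_DD^2\zeta_D\lesssim\Delta\sum_Dv(F_D)\le\Delta V.$$

Here $D$ ranges over the powers of two up to $h$. The second step uses that the ranges $[D,2D]$ cover $[H]$ and that $\zeta_d$ is nonincreasing. The third is Lemma C.2. The claim about Algorithm 1 now follows from Theorem 3.1. $\square$

### C.3 Proof of Theorem 4.2

This proof and the next use Corollary 5.2, whose proof needs only Lemma C.1.

Let $E'$ be the largest power of two at most $\min\{E,H\}$. The ratio to $\operatorname{OPT}$ is always at least one, so we may assume that $E'$ exceeds a large constant. Then $[H/\sqrt{E'},H/2]$ contains $\Omega(\Gamma)$ powers of two. One of them, $D$, has $v(F_D)\lesssim V/\Gamma$.

Since $\ell_D\ge2^{\lceil H/2\rceil}\ge E'$, the number $b=\ell_D/E'$ is an integer. The pattern $\{b,2b,\dots,E'b\}$ has $\zeta_D=E'^2$. By Lemma C.2,

$$\operatorname{err}(\Sigma,\mathcal P_{E',b})\gtrsim\Gamma D^2E'^2.$$

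By Corollary 5.2, $\operatorname{OPT}(\mathcal P_{E',b})\lesssim E'H^2+E'^2(D+1)^2\lesssim D^2E'^2$. $\square$

### C.4 Proof of Theorem 4.3

Put $\omega=\ln\ln n$. All $o(1)$ terms are uniform in the other parameters.

**Fourier mechanisms:** For any positive weights $\mu_k$ depending only on $|k|$, there is a Gaussian mechanism with

$$V\le\frac5{\mu_0}+\sum_{k\ne0}\frac{\gamma_k^2}{\mu_k},\qquad x^\top Xx\le2\mu_0\|x\|_1^2+\sum_{k\ne0}\mu_k|\hat x_k|^2.\tag{4}$$

To construct it, write

$$A_{ts}=B_{ts}+\frac{t-s}n+\frac{n+1}{2n},\qquad B_{ts}=\frac{n-1}{2n}-\frac{(t-s)\bmod n}n.$$

The circulant $B$ annihilates constants, and its other eigenvalues have moduli $n\gamma_k$. Measure the mean-zero part of the input $x$ with noise covariance $\sum_{k\ne0}\phi_k\phi_k^*/(n\mu_k)$. Measure $\sum_sx_s$ and $\sum_ssx_s/n$, each with variance $1/\mu_0$. Reconstructing $Ax$ from the displayed identity and using (1) gives (4).

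We will also use $\gamma_k^2\le(2\pi|k|)^{-2}+(2n)^{-2}$ for $k\neq0$.

**Short bursts:** Let $T(y)=\sum_{0<|k|\le y}\gamma_k^2/v_k$. Suppose $P\in\mathcal P_{E,b}$ lies in an interval of length $\ell\le2ne^{-\omega/4}$. At most $\ell$ cyclic shifts split $P$, so $\bar\Delta(1_P)\le(1+3\ell/n)\Delta$. For $|k|\le n/(\omega\ell)$, the $k$th Fourier coefficient of $1_P$ has modulus at least $|P|\cos(\pi/\omega)$. By Lemma C.1,

$$\Delta\ge(1-o(1))\,|P|^2\,T\big(n/(\omega\ell)\big).\tag{5}$$

Cauchy–Schwarz gives $VT(y)\ge(\ln y)^2/\pi^2$. Put $u_1=\ln\frac{2n}{Eb}$, which is positive. Taking $P=\{b,\dots,Eb\}$ in (5) yields

$$\operatorname{OPT}(\mathcal P_{E,b})\ge(1-o(1))\frac{E^2u_1^2}{\pi^2}\qquad\text{if }u_1\ge\omega/4.\tag{6}$$

**Lower bound:** Suppose $\Sigma$ has ratio at most $R$ on every $\mathcal P_{E,b}$. For $y\in[e^\omega,n^{1/3}]$, let $\ell=\lfloor n/(\omega y)\rfloor$ and $u=\ln(n/\ell)=(1+o(1))\ln y$.

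Apply (4) to $\mathcal P_{\ell,1}$ with $\mu_0=1$ and $\mu_k=\max\{1/|k|,\ell/n\}$. Admissible vectors have $|\hat x_k|\le\ell$ and $\sum_k|\hat x_k|^2\le n\ell$, so

$$\operatorname{OPT}(\mathcal P_{\ell,1})\le\frac{2u+O(1)}{4\pi^2}\cdot\ell^2(2u+O(1)).$$

Together with (5) for $P=[\ell]$, this shows that $\Sigma$ satisfies $VT(y)\le(1+o(1))R(\ln y)^2/\pi^2$.

Now sum over $e^\omega<|k|\le n^{1/3}$. Cauchy–Schwarz followed by summation by parts gives

$$\Big(\sum_k\frac{\gamma_k}{\ln|k|}\Big)^2\le V\sum_k\frac{\gamma_k^2}{v_k\ln^2|k|}\le\frac{VT(n^{1/3})}{\ln^2(n^{1/3})}+\int_{e^\omega}^{n^{1/3}}\frac{2VT(y)}{y\ln^3y}\,dy.$$

The left side is at least $(1-o(1))\omega^2/\pi^2$. The right side is at most $(2+o(1))R\omega/\pi^2$. Hence $R\ge(\frac12-o(1))\omega$.

**Upper bound:** Let $\eta=\omega^{-1/2}$ and $a(y)=\ln(ey)/y$, which decreases for $y\ge1$. Let $J=\{k:e^\omega\le|k|\le n^{1/\omega}\}$. In (4), take

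$$\mu_0=\eta,\qquad\mu_k=a(|k|)\,(\eta+1_J(k))\quad(k\neq0).$$

Frequencies outside $J$ contribute $O(\eta^{-1}\ln\omega)$ to the variance, so $V\le(1+o(1))\omega/(2\pi^2)$. It remains to show that $\Delta\le(\pi^2+o(1))\operatorname{OPT}(\mathcal P_{E,b})$.

Define $K(\tau)=\sum_{k\ne0}\mu_k\cos(2\pi k\tau/n)$. By (4),

$$\Delta\le2\eta E^2+\max_P\sum_{s,t\in P}|K(s-t)|.$$

We always have $|K(\tau)|\le K(0)=o(H^2)$.

For $\tau\ne0$, let $u=\ln(n/|\tau|)\ge\ln2$, where $|\tau|$ is cyclic distance. Sums of $\cos(2\pi k\tau/n)$ over consecutive $k$ are $O(e^u)$. By Abel summation, the sum of $a(|k|)\cos(2\pi k\tau/n)$ over any range of $|k|$ above $y$ is $O(a(y)e^u)$. Splitting at $|k|=e^u$, the sum over any range of $|k|$ has modulus at most $u^2+O(u)$. The sum over $J$ is also $O(\omega e^{u-\omega})$. So for some $\epsilon_n\to0$,

$$|K(\tau)|\le G(u):=(1+\epsilon_n)u^2\,\mathbf 1[u\ge\omega/2]+\epsilon_nu^2.$$

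Fix $s\in P$, and set aside $s$ and its two cyclic neighbors in $P$. At most one cyclic gap of $P$ is shorter than $b$. So the $i$th closest remaining point is at cyclic distance at least $ib/2$ from $s$. Since $G$ is nondecreasing on $[0,\infty)$,

$$\sum_{t\in P}|K(s-t)|\le3K(0)+\sum_{i=1}^EG\Big(\ln\frac{2n}{ib}\Big)\le3K(0)+E\int_0^\infty G(u_1+y)e^{-y}\,dy.$$

The integral is at most $(1+o(1))u_1^2$ if $u_1\ge\omega/4$, and is $o((1+u_1)^2)$ otherwise. Thus

$$\Delta\le E^2u_1^2\,\mathbf 1[u_1\ge\omega/4]+o\big(EH^2+E^2(1+u_1)^2\big).$$

By (6), the first term is at most $(\pi^2+o(1))\operatorname{OPT}$. By Corollary 5.2, the second is $o(\operatorname{OPT})$. $\square$

### C.5 Non-Gaussian Mechanisms

**Proposition C.3.** *Let $\mathcal M$ be any randomized map with $\mathbb E\|\mathcal M(y)-Ay\|_2^2\le nV_0$ for all $y\in\mathbb R^n$, where $V_0>0$. There is a Gaussian mechanism with $V\le2V_0$ such that, for all $x$ and $\rho$,*

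$$\sup_yD_2\big(\mathcal M(y+x)\,\|\,\mathcal M(y)\big)\le2\rho\quad\Longrightarrow\quad x^\top Xx\le e^{2\rho}-1.$$

Here $D_2$ is the Rényi divergence of order two. So for $(\alpha,\alpha\rho)$-RDP guarantees with $\rho\le1$, our lower bounds for Gaussian mechanisms hold up to constants for all such $\mathcal M$.

*Proof.* Let $Y$ be uniform on $[-N,N]^n$. Put $Z=\mathcal M(Y)-AY$ and $Z'=\mathcal M(Y+x)-AY$. By convexity, $\chi^2(Z'\|Z)\le e^{2\rho}-1$. So for every vector $a$,

$$\langle a,\mathbb EZ'-\mathbb EZ\rangle^2\le(e^{2\rho}-1)\,a^\top\operatorname{Cov}(Z)\,a.$$

The bias of $\mathcal M$ is bounded, and the total variation distance between $Y+x$ and $Y$ tends to zero as $N\to\infty$. Hence $\mathbb EZ'-\mathbb EZ\to Ax$. Let $\Sigma_0$ be a limit point of $\operatorname{Cov}(Z)$, which does not depend on $x$. Take $\Sigma=\Sigma_0+V_0\mathbb I$ and $a=\Sigma^{-1}Ax$. $\square$

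## D Missing Details from Section 5

### D.1 Proofs of Theorem 5.1 and Corollary 5.2

A *profile* is a sequence $g_1,\dots,g_H$ with $g_H=1$ and $g_d/g_{d+1}\in\{1,2\}$. It defines a random set $Q$ as follows. Keep the root. A kept level-$d$ node keeps both children if $g_d=2g_{d+1}$. Otherwise it keeps one child, chosen uniformly and independently. Let $Q$ be the set of kept leaves.

Level $d$ has $g_1/g_d$ kept nodes, each containing $g_d$ points of $Q$. So every cyclic interval $I$ satisfies

$$|Q\cap I|\le3g_d\qquad\text{if }|I|<2\ell_d.\tag{7}$$

**Lemma D.1.** *Every Gaussian mechanism satisfies $V\bar\Delta(1_Q)\gtrsim g_1\big(\sum_d\sqrt{g_d}\big)^2$.*

*Proof.* Reveal the levels in order, and consider the Doob martingale of $1_Q$. If $g_d=g_{d+1}$, its increment is a sum of $g_1/g_d$ terms $\pm\frac{g_d}2(U-U')$ with independent signs. Here $U$ and $U'$ are the uniform probability vectors on the two children of a kept node.

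Let $2^{d-2}<k\le2^{d-1}$ and $\vartheta=\pi k2^{-d}\in(\pi/4,\pi/2]$. The $k$th Fourier coefficient of each term has modulus at least $g_d\sin^2\vartheta/\vartheta\ge g_d/\pi$. Martingale increments are orthogonal, so $S_k\ge g_1g_d/\pi^2$.

These frequency ranges are disjoint for different $d$, and $\gamma_k$ sums to at least $1/(4\pi)$ on each. Also $S_0=g_1^2$. Therefore

$$\sum_k\gamma_k\sqrt{S_k}\gtrsim\sqrt{g_1}\Big(\sqrt{g_1}+\sum_{d<H:\,g_d=g_{d+1}}\sqrt{g_d}\Big).$$

The omitted values $g_d$ are distinct powers of two, so their square roots sum to at most $4\sqrt{g_1}$. Apply (3). $\square$

*Proof of Theorem 5.1.* Every $P\in\mathcal P_f$ has $\zeta_d(P)\le f(n)f(\ell_d)$. The stated weights therefore give

$$\Delta\le f(n)\sum_d\sqrt{f(\ell_d)},\qquad V\le\sum_d\sqrt{f(\ell_d)}.$$

For the lower bound, use the profile $g_d=2^{\lfloor\lg f(\ell_d)\rfloor}$. By (7), $|Q\cap I|\le3f(|I|)$ for every interval $I$. Splitting the elements of $Q$ by rank modulo three thus gives three patterns of $\mathcal P_f$. This family is shift-invariant, so $\bar\Delta(1_Q)\le36\Delta$. Apply Lemma D.1. $\square$

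*Proof of Corollary 5.2.* Take $f(\ell)=\min\{E,\lceil\ell/b\rceil\}$. Summing separately over the lengths below $b$, between $b$ and $Eb$, and above $Eb$ gives

$$\sum_j\sqrt{f(2^j)}\asymp\lg(2b)+\sqrt E\,\lg\frac{4n}{Eb}.$$

We may replace $\lg(2b)$ by $H$, because $\lg(2b)\le H\le\lg(2b)+\lg E+\lg\frac{4n}{Eb}$ and $\lg E\lesssim\sqrt E$. $\square$

### D.2 Proof of Theorem 5.3

Let $\mathcal T$ be the set of nodes that do not contain step $n$. Write $\|\cdot\|_*$ for the sum of singular values.

**Lemma D.2.** *For each $z\in\mathcal T$, let $\lambda_z\ge0$, and let $\nu_z$ be a probability vector supported in $z$. Put $M=\sum_z\lambda_z\nu_z\nu_z^\top$ and $\Lambda(z)=\sum_{y\subseteq z}\lambda_y$. Then*

$$\sum_{z\in\mathcal T}\sqrt{|z|\Lambda(z)}\lesssim\|AM^{1/2}\|_*.$$

*Proof.* Write $\beta_z=\sqrt{|z|\Lambda(z)}$.

*Test vectors.* A node $z=\{a+1,\dots,a+\ell\}\in\mathcal T$ has $a+2\ell\le n$. Let $q=\lceil\ell/2\rceil$ and

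$$u_z=\frac1q\sum_{i=0}^{q-1}(e_{a+\ell+i}-e_{a-i}),$$

where $e_t$ is the standard basis vector, taken to be zero for $t\le0$. Then $\|u_z\|^2\le4/\ell$, and $A^\top u_z$ equals one on $z$. Both vectors are supported in the real interval $\tilde z=(a-\ell/2,a+3\ell/2)$.

Call $y$ and $z$ *near* if $\tilde y\cap\tilde z\neq\emptyset$. A node $z$ is near at most four nodes of each length at least $|z|$.

*Discarding nodes.* Call $y\in\mathcal T$ *bad* if some near $z\in\mathcal T$ with $|z|\le|y|$ has $\Lambda(z)>48^2\Lambda(y)$, and *good* otherwise. Charge a bad $y$ to the node $y'\supseteq z$ of length $\max\{|z|,|y|/4\}$.

This node lies in $\mathcal T$. Indeed, if $|z|<|y|/4$, then $z$ starts no later than step $n-|y|/4$, because $\tilde y$ ends by $n-|y|/2$. Moreover $y'$ is near $y$, and $\beta_{y'}\ge24\beta_y$. Each node is charged at most 12 times. So the good nodes carry at least half of $\sum_z\beta_z$.

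*Counting singular values.* For $\vartheta>0$, let $\mathcal G_\vartheta$ be the set of good nodes with $\beta_z\in[\vartheta,2\vartheta)$. If $y,z\in\mathcal G_\vartheta$ are near and $|z|\le|y|$, then

$$\frac{|y|}{|z|}=\frac{\beta_y^2\,\Lambda(z)}{\beta_z^2\,\Lambda(y)}<4\cdot48^2<2^{14}.$$

Choosing greedily from the shortest node, we obtain $F\subseteq\mathcal G_\vartheta$ with no two members near and $|F|\ge|\mathcal G_\vartheta|/56$. For $u=\sum_{z\in F}c_zu_z$, disjointness of the supports gives

$$u^\top AMA^\top u\ge\sum_{z\in F}c_z^2\Lambda(z)\ge\frac{\vartheta^2}4\|u\|^2.$$

So $AM^{1/2}$ has at least $|\mathcal G_\vartheta|/56$ singular values that are at least $\vartheta/2$. Multiply by $\vartheta$ and sum over $\vartheta=2^j$, $j\in\mathbb Z$. Each singular value is counted with total weight at most four times its size, which proves the lemma. $\square$

*Proof of Theorem 5.3.* Fix a Gaussian mechanism with parameters $\Sigma$, $X$, $\Delta$, $V$. We construct a weighted tree with mean variance $O(V)$ and squared sensitivity $O(\Gamma\Delta)$.

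*Choosing weights.* Let $W(z)>0$ be the minimum of $\nu^\top X\nu$ over probability vectors supported in $z$, attained at $\nu_z$. For disjoint nodes $z$ and $P\in\mathcal P$, giving the sets $P\cap z$ independent random signs shows that

$$\sum_zW(z)|P\cap z|^2\le\Delta.\tag{8}$$

Minimize $\sum_{z\in\mathcal T}|z|/w_z$ over $w>0$, subject to

$$\sum_{y\in\mathcal T:\,y\supseteq z}w_y\le W(z)\qquad(z\in\mathcal T).$$

This convex program is strictly feasible. By Lagrange duality, and in the notation of Lemma D.2, its value is

$$\sup_{\lambda\ge0}\Big[2\sum_z\sqrt{|z|\Lambda(z)}-\operatorname{tr}(XM)\Big].$$

We also have

$$\|AM^{1/2}\|_*\le\|AX^{-1/2}\|_F\,\|X^{1/2}M^{1/2}\|_F=\sqrt{nV\operatorname{tr}(XM)}.$$

By Lemma D.2, the value is therefore $O(nV)$.

Take an optimal $w$. For each maximal node $B$ of $\mathcal T$ and each $z\subseteq B$, replace $w_z$ by $\min\{w_z,Hw_B\}$. This at most doubles the objective, since $\sum_{z\subseteq B}|z|\le H|B|$. The cumulative weights $\bar w(z)=\sum_{z\subseteq y\subseteq B}w_y$ now satisfy

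$$w_B\le\bar w(z)\le\min\{H^2w_B,\,W(z)\}.$$

*Variance.* Use the dyadic decomposition for $t<n$. For $t=n$, add the leaf $\{n\}$, with variance $\Sigma_{nn}$, to the estimate at $n-1$. Each $z\in\mathcal T$ is used at most $2|z|$ times, so the mean variance is $O(V)$.

If $n\in P$, the last leaf contributes $1/\Sigma_{nn}\le(\Sigma^{-1})_{nn}=X_{nn}\le\Delta$ to (2). We bound the contribution of $\mathcal T$ in two ways.

*Sensitivity in terms of $E$.* Group the nodes by the integer $i$ with $2^i\le|P\cap z|<2^{i+1}$. The minimal nodes of a group are disjoint, and every member of the group contains one. By (8), the group contributes at most

$$\sum_{z\text{ minimal}}4^{i+1}\bar w(z)\le4\Delta.$$

There are at most $1+\lg E$ groups.

*Sensitivity in terms of $H$.* Group the nodes instead by the integer $j$ with $2^j\le\bar w(z)/w_B<2^{j+1}$. Let $z$ be a maximal node of a group. The members of the group containing any one step of $z$ have total weight at most $2\bar w(z)$. So the members inside $z$ contribute at most $2\bar w(z)|P\cap z|^2$. By (8), the group contributes at most $2\Delta$. There are at most $1+2\lg H$ groups. $\square$

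### D.3 Proof of Theorem 5.4

**The order:** Let $r\ge0$ be the largest integer with $4^r\le E$ and $2r+2^{r+1}-1\le h$. Then $r+1\gtrsim\Gamma$. Put $m=\lfloor(h-2r)/(2^{r+1}-1)\rfloor\ge1$.

Split the $h$ bits of $t-1$, most significant first, into strings

$$c_0\,e_1\,c_1\,e_2\cdots e_r\,c_r.$$

Each $e_j$ has two bits. For $j<r$, the string $c_j$ has $m_j=2^jm$ bits, and $c_r$ has the remaining $m_r$ bits. Thus $2^jm\le m_j\le3\cdot2^jm$ for all $j$. At step $t$, use the record named $(c_0,\dots,c_r)$. Each record is used $4^r$ times.

Nodes correspond to bit prefixes. A level belongs to *stage $j$* if its prefixes fix $e_1,\dots,e_j$ and no other $e$-bit. Stage $j$ has $m_j+1\le4\cdot2^jm$ levels.

**Lower bound for interval mechanisms:** A record that appears in a level-$d$ node appears there exactly $g_d$ times, where $g$ is a profile with $g_d=4^{r-j}$ throughout stage $j$. Let $P$ be the pattern of a uniformly random record. Let $Q'$ be a uniform cyclic shift of the random set $Q$ with profile $g$.

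Consider an interval $I$ with $\ell_d\le|I|<2\ell_d$. By (7),

$$\mathbb E|Q'\cap I|^2\le3g_d\,\mathbb E|Q'\cap I|\le6g_dg_1\ell_d/n.$$

The interval contains a node at level $d'=\min\{d+1,H\}$, so

$$\mathbb E|P\cap I|^2\ge g_{d'}g_1\ell_{d'}/n\ge g_dg_1\ell_d/(4n).$$

We may assume the mechanism uses the minimum-variance estimator, so that $X=\sum_Iw_I1_I1_I^\top$. The last two bounds give $\bar\Delta(1_Q)\le24\Delta$. By Lemma D.1,

$$V\Delta\gtrsim4^r\Big(\sum_{j=0}^rm_j2^{r-j}\Big)^2\ge(r+1)^2m^216^r.\tag{9}$$

**A better mechanism:** View a record's contribution $x$ as a function of $(e_1,\dots,e_r)$. Under the uniform probability measure, $\|x\|_{L^2}\le1$. Let $\Pi_0$ be the mean. For $i\ge1$, let $\Pi_i$ be the conditional expectation given $e_1,\dots,e_i$ minus that given $e_1,\dots,e_{i-1}$. These are mutually orthogonal projections. For $i\le j$, the matrix of $\Pi_i$ on functions of $e_1,\dots,e_j$ has diagonal entries at most $4^{i-j}$.

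At each level of stage $j$, group together the $4^j$ nodes that share their $c$-bits. Measure the sums in each group with Gaussian noise of covariance

$$K_j=\sum_{i\le j}2^{-i}\Pi_i,$$

independently across groups and levels. Each node has noise variance at most $\sum_{i\le j}2^{-i}4^{i-j}\le2^{1-j}$.

In the dyadic decomposition of a prefix, replace any node belonging to no stage by its two children. At most three nodes per level are then used, so

$$V\le\sum_{j=0}^r4\cdot2^jm\cdot9\cdot2^{1-j}=72(r+1)m.$$

At each level of stage $j$, a record changes exactly one group, by the vector $4^{r-j}\sum_{i\le j}\Pi_ix$. Its squared Euclidean norm in $\mathbb R^{4^j}$ is $4^j$ times its squared $L^2$ norm. By (1),

$$x^\top Xx\le\sum_{j=0}^r4\cdot2^jm\cdot16^{r-j}4^j\sum_{i\le j}2^i\|\Pi_ix\|_{L^2}^2=4m16^r\sum_i\|\Pi_ix\|_{L^2}^2\sum_{j=i}^r2^{i-j}\le8m16^r.$$

Hence $\operatorname{OPT}\le576(r+1)m^216^r$. Comparing with (9) gives a ratio of $\Omega(r+1)=\Omega(\Gamma)$. $\square$
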